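\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Memory Thresholds for Irregular Time Series Generation}
\author{Claude}
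\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory an autoregressive model needs to generate a partially observed continuous-time process. Each of $n$ irregularly spaced values is drawn from its exact conditional law given a memory of length $m$. If a hidden diffusion drives the volatility, the generated path law converges to the true one if and only if $m/\sqrt n\to\infty$. For $m=o(\sqrt n)$ it converges to the Markovian projection. For $m\sim c\sqrt n$ it converges to an explicit diffusion whose hidden noise is amplified by a hyperbolic cotangent. A hidden drift is lost for every $m=o(n)$, whereas for a hidden two-state jump process the threshold is $\log n$ divided by a Chernoff information. The proofs combine an energy bound for the information leaving the memory with an integration by parts in the hidden path.
\end{abstract}

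\section{Introduction}
Generative models are increasingly used to produce time series, for instance the market scenarios on which hedging strategies are trained \cite{buehler}. Many of them work autoregressively: they learn the law of the next observation given the previous ones and then iterate it \cite{chen2024,zhang}. Building on generator matching \cite{holderrieth}, Pfohl et al.\ \cite{pfohl} developed such a method with diffusion and jump bridges. Their aim is to learn the law of a continuous-time process from irregular observations.

The observed process is rarely Markovian, so the networks receive past observations as a memory. Given the entire past, exact conditional laws yield the exact joint law. In practice the memory is truncated to a length $m$. The stability estimate of \cite{pfohl} has a constant that is exponential in the number $n$ of steps. It therefore leaves open how $m$ must grow when the observations become dense, and which process is generated when $m$ is too small. Subsequent work \cite{pfohl2} identifies the dynamics learned between two observations, but not the effect of the truncation across many of them.

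For \emph{prediction}, short memory is known to suffice. A window of length $m$ has an average one-step Kullback-Leibler error of at most the mutual information between past and future divided by $m$ \cite{sharan}. Window lengths based on filter stability are derived in \cite{morzfeld}, and finite-window masked diffusions are analyzed in \cite{huang}, again with an error per coordinate. In econometrics, rolling windows estimate the spot variance consistently once $m\to\infty$ and $m/n\to0$, and the optimal order is $\sqrt n$ \cite{foster}. ARCH models forecast consistently if their recursion is designed to have the right conditional moments \cite{nelson}. These results do not identify the path law obtained by iterating the exact finite-memory predictor. Such limits have been computed without memory, for linear SDEs \cite{chen2026} and for deterministic systems \cite{spitzer}. They are versions of the Markovian projection \cite{gyongy,brunick}, known in finance as the local volatility model.

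In this paper, we identify the limit for growing memory and nonlinear diffusions of any dimension. It turns out that a model may know the hidden state almost exactly at every step and still generate a process in which this state has disappeared.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item Theorem \ref{thm:main} gives the limit of the generated law for every growth of $m$ when the hidden state is a diffusion that drives the volatility. Generation is consistent if and only if $m/\sqrt n\to\infty$. At the critical scale we find an explicit family of mutually singular laws between the Markovian projection and the data.
\item The threshold depends on what is hidden. By Theorem \ref{thm:drift}, no sublinear memory captures a hidden drift. By Theorem \ref{thm:jump}, a hidden two-state jump process needs only logarithmic memory, with a sharp constant.
\item Theorem \ref{thm:trained} extends the result to trained models. If $m=O(\sqrt n)$, a model can generate the correct law only if its excess log-loss diverges.
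\end{itemize}
The proofs are collected in Appendices \ref{app:criterion}--\ref{app:trained}.

\section{Problem Setting}\label{sec:setting}
The data are observations of the first component of a process $Z=(X,V)$ in $\R^d\times\R^q$ with
\begin{equation}\label{eq:sde}
\d Z_t=b(t,Z_t)\,\d t+\sigma(t,Z_t)\,\d W_t,\qquad t\in[0,T].
\end{equation}
Here $W$ is a $(d+q)$-dimensional Brownian motion, and $V$ is never observed. We write $z=(x,v)$ and mark the corresponding blocks of vectors and matrices by superscripts.
\begin{itemize}
\item[(A1)] The functions $b$, $\sigma$ and all their derivatives are bounded, $a\coloneqq\sigma\sigma^\tT$ is uniformly positive definite, and $\E e^{r|Z_0|}<\infty$ for all $r$.
\end{itemize}
Let $\partial_e$ denote the derivative with respect to $v$ in the direction $e\in\R^q$. We set
\[
A\coloneqq a^{xx},\qquad \Lambda\coloneqq a^{vx}A^{-1},\qquad \Gamma\coloneqq a^{vv}-a^{vx}A^{-1}a^{xv},\qquad
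e\cdot\II e\coloneqq\tfrac12\tr\big((A^{-1}\partial_eA)^2\big).
\]
Thus $\Gamma$ is the covariance of the hidden noise that is not explained by the noise of $X$. The symmetric matrix $\II$ is the Fisher information about $v$ in a sample from $\NN(0,A)$. The next assumption says that the hidden state is visible in the volatility. It holds, for example, for $d=q=1$ and $A=2+\tanh v$.
\begin{itemize}
\item[(A2)] There is $C>0$ with $|A(t,x,v)-A(t,x,v')|\ge C^{-1}e^{-C|(x,v)|}\min(|v-v'|,1)$ for all $t,x,v,v'$.
\end{itemize}

For each $n$ we are given times $0=t_0<\dots<t_n=T$ with spacings $\Delta_k\coloneqq t_{k+1}-t_k$. They are independent of $Z$ and known to the model, so we treat them as deterministic. We always assume that, for some smooth probability density $\lambda>0$ on $[0,T]$,
\begin{equation}\label{eq:grid}
\max_{0\le l-k\le\sqrt n}\Big|n\int_{t_k}^{t_l}\lambda(t)\,\d t-(l-k)\Big|=o(\sqrt n).
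\end{equation}
This covers equidistant grids and, almost surely, times drawn independently from $\lambda$. Integer indices refer to the grid, so that $X_k=X_{t_k}$ and $A_k=A(t_k,Z_{t_k})$.

Fix a memory length $m=m_n\ge1$. As in \cite[Section 5]{pfohl}, the memory at step $k$ is
\[
\xi_k\coloneqq(X_{\max(k-m,0)},\dots,X_k).
\]
Let $\KK_k(\cdot,\xi_k)$ be the conditional law of $X_{k+1}$ given $\xi_k$. This kernel is the target of training, whichever bridges are used to sample from it. The generated sequence is defined by
\begin{equation}\label{eq:gen}
Y_0\sim P_{X_0},\qquad Y_{k+1}\sim\KK_k(\cdot,\hat\xi_k),\qquad \hat\xi_k\coloneqq(Y_{\max(k-m,0)},\dots,Y_k).
\end{equation}
We denote by $\hat P_n$ the law of its piecewise linear interpolation and by $P_X$ the law of $X$. Convergence of laws means weak convergence on $C([0,T];\R^d)$.

\begin{proposition}\label{prop:local}
Under \textup{(A1)}, the pairs $(\hat\xi_k,Y_{k+1})$ and $(\xi_k,X_{k+1})$ have the same law for every $k$, and the sequence $(\hat P_n)$ is tight.
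\end{proposition}

In particular, no statistic of $m+2$ consecutive values can reveal the errors described below.

\section{Generation with Truncated Memory}\label{sec:main}
We first introduce the processes that occur as limits, and then state which memory length leads to which of them.

\subsection{The Limit Processes}
Let $\LL_t$ be the generator of $Z$ and $p=p_t(z)$ the density of $Z_t$ for $t>0$. The \emph{Markovian projection} of $X$ has the generator
\[
\LL^{(0)}_tf(x)\coloneqq\bar b(t,x)\cdot\nabla f(x)+\tfrac12\tr\big(\bar A(t,x)\nabla^2f(x)\big),
\]
where $\bar b(t,x)\coloneqq\E[b^x(t,Z_t)\mid X_t=x]$ and $\bar A(t,x)\coloneqq\E[A(t,Z_t)\mid X_t=x]$. It has no hidden state.

Under (A2), the matrix $\Gamma\II$ is similar to the positive definite matrix $\Gamma^{1/2}\II\Gamma^{1/2}$. For $c\in(0,\infty)$ we may therefore define
\begin{equation}\label{eq:theta}
\Omega\coloneqq c\,\big(\Gamma\II/\lambda\big)^{1/2},\qquad \Theta_c\coloneqq(\cosh\Omega-I_q)^{-1}\Gamma .
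\end{equation}
Both are functions of $(t,z)$. The matrix $\Theta_c$ is symmetric, positive definite and strictly decreasing in $c$. With $\Div\psi\coloneqq p^{-1}\dv_v(p\psi)$ we set
\begin{equation}\label{eq:Lc}
\LL^{(c)}_tf\coloneqq\LL_tf+\Div(\Theta_c\nabla_vf),\qquad \LL^{(\infty)}_t\coloneqq\LL_t .
\end{equation}
The additional term is a Langevin dynamics in $v$ that preserves the law of $V_t$ given $X_t$. It replaces the covariance $\Gamma$ of the hidden noise by
\begin{equation}\label{eq:coth}
\Gamma+2\Theta_c=\coth^2(\Omega/2)\,\Gamma .
\end{equation}

\begin{proposition}\label{prop:limits}
Let $c\in[0,\infty]$. Assume \textup{(A1)}, and also \textup{(A2)} if $0<c<\infty$. The martingale problem for $\LL^{(c)}$ has exactly one continuous solution with the same one-time marginals as $Z$, or as $X$ if $c=0$. Let $P^{(c)}$ be the law of its $x$-component, so that $P^{(\infty)}=P_X$. Under \textup{(A2)}, the laws $P^{(c)}$, $c\in[0,\infty]$, are mutually singular.
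\end{proposition}

\subsection{Hidden Volatility}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[\textup{i)}] If $m/\sqrt n\to0$, then $\hat P_n\to P^{(0)}$. This part does not need \textup{(A2)}.
\item[\textup{ii)}] If $m/\sqrt n\to c\in(0,\infty)$, then $\hat P_n\to P^{(c)}$.
\item[\textup{iii)}] If $m/\sqrt n\to\infty$, then $\hat P_n\to P_X$.
\end{itemize}
In particular, $\hat P_n\to P_X$ if and only if $m/\sqrt n\to\infty$.
\end{theorem}

Thus a perfectly trained model with short memory turns stochastic volatility into local volatility. At the critical scale, stochastic volatility survives but fluctuates too strongly.

\begin{remark}
The following heuristic explains \eqref{eq:coth} for $q=1$ and constant spacing $\Delta$. It is not used in the proofs. The optimal linear filter on the window gives the increment at relative lag $\alpha\in[0,1]$ a weight proportional to $\cosh((1-\alpha)\Omega)$. Its mean lag is $\bar m=m\tanh(\Omega/2)/\Omega$ steps. During generation the filter is fed with its own predictions and becomes an autoregression with a unit root. The long-run variance of this autoregression per step is $(\II\bar m^2)^{-1}=\Delta\,\Gamma\coth^2(\Omega/2)$.
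\end{remark}

The proof avoids any analysis of the generated chain itself. We follow the conditional expectation of a past event given the current memory. By Proposition \ref{prop:local}, this can be done under the law of the data, where the hidden path is available. The squared losses caused by dropping the oldest observation sum to at most one. We then add a corrector to each test function so that it becomes almost orthogonal to these losses, in the spirit of the oscillating test functions of homogenization \cite{murat}. The corrector solves a linear boundary value problem on the window, which produces \eqref{eq:theta}.

\subsection{Hidden Drift and Hidden Jumps}
If the hidden state does not affect the volatility, much longer memory is still of no use.

\begin{theorem}\label{thm:drift}
Assume \textup{(A1)} and that $A$ does not depend on $v$. If $m/n\to0$, then $\hat P_n\to P^{(0)}$. Hence generation with sublinear memory is inconsistent whenever $X$ is not Markovian.
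\end{theorem}

A hidden state that jumps is much easier to retain. Instead of \eqref{eq:sde}, let $V$ be a continuous-time Markov chain on $\{0,1\}$ with positive jump rates, let $W$ be an independent Brownian motion in $\R^d$, and set
\begin{equation}\label{eq:regime}
X_t=\int_0^t\Sigma_{V_\tau}^{1/2}\,\d W_\tau
\end{equation}
with positive definite matrices $\Sigma_0\neq\Sigma_1$. The laws $\hat P_n$ and $P^{(0)}$ are defined as before. Let $\phi_v$ be the density of $\NN(0,\Sigma_v)$. The Chernoff information of the two regimes is
\[
C_*\coloneqq-\min_{\alpha\in[0,1]}\log\int\phi_0^{1-\alpha}\phi_1^{\alpha}\,\d u .
\]

\begin{theorem}\label{thm:jump}
Consider \eqref{eq:regime} on the grid $t_k=kT/n$.
\begin{itemize}
\item[\textup{i)}] If $\liminf m/\log n>1/C_*$, then $\hat P_n\to P_X$.
\item[\textup{ii)}] If $\limsup m/\log n<1/C_*$, then $\hat P_n\to P^{(0)}$, which is singular to $P_X$.
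\end{itemize}
\end{theorem}

\section{Consequences for Trained Models}\label{sec:trained}
A trained model uses other kernels $\tilde\KK_k$ in \eqref{eq:gen}, with the same memory length and initial law. Let $\tilde P_n$ be the resulting path law. The excess log-loss per trajectory is
\[
\mathcal E_n\coloneqq\sum_{k=0}^{n-1}\E\big[\KL\big(\KK_k(\cdot,\xi_k),\tilde\KK_k(\cdot,\xi_k)\big)\big].
\]
The expectation is taken over the data, as in training. No regularity of the kernels is required.

\begin{theorem}\label{thm:trained}
Assume \textup{(A1)}, \textup{(A2)} and $m/\sqrt n\to c\in[0,\infty]$.
\begin{itemize}
\item[\textup{i)}] If $\mathcal E_n\to0$, then $\tilde P_n\to P^{(c)}$.
\item[\textup{ii)}] If $c<\infty$ and $\tilde P_n\to P_X$, then $\mathcal E_n\to\infty$.
\end{itemize}
\end{theorem}

At or below the critical scale, fitting the next observation and generating the right process are therefore incompatible goals. Neither more data nor a larger network removes this conflict.

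\section{Numerical Illustration}
To indicate the size of the effect, we evaluate \eqref{eq:coth} for a scalar log-variance model. We take $A=e^v$ on the range of interest, no leverage, and $\Gamma=4$ per year. Then $\II=1/2$, and $\Omega=m\sqrt{2\Delta}$ for a constant spacing $\Delta$ in years. Table \ref{tab:coth} shows the factor $\coth(\Omega/2)$ by which the volatility of volatility is too large. The value $m=20$ is the one used for the stock experiments in \cite{pfohl}. The entries come from the limit formula, not from simulations.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Sampling & $m=20$ & $m=100$ & smallest $m$ with factor $\le1.05$\\
\midrule
daily, $\Delta=1/252$ & 1.4 & 1.0 & 42\\
30 minutes, $\Delta=1/3276$ & 4.1 & 1.2 & 151\\
5 minutes, $\Delta=1/19656$ & 9.9 & 2.1 & 369\\
\bottomrule
\end{tabular}
\caption{Amplification of the volatility of volatility according to \eqref{eq:coth}.}\label{tab:coth}
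\end{table}

\section{Conclusions}
We identified the process that an exactly trained autoregressive model generates when observations become dense. The memory threshold is of order $\log n$ for a switching volatility and of order $\sqrt n$ for a diffusing one, and a hidden drift is lost under any sublinear memory. Below these scales the model produces the Markovian projection. Formula \eqref{eq:coth} gives a quantitative rule for choosing $m$.

Our diffusion results assume bounded, uniformly elliptic coefficients, and our jump result concerns two hidden states. Degenerate models, rough volatility and jumps of the observed component are not covered. The lower bounds apply to sliding windows and not to recurrent encodings of the entire past, such as those proposed in \cite{pfohl}. It would be interesting to find the corresponding limits for them.

\appendix
\section{Proofs of the Propositions and a Convergence Criterion}\label{app:criterion}
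Constants $C$ may change from line to line. They never depend on $n$ or on grid indices. For random variables, $R=O(a_n)$ means $\|R\|_r\le C_ra_n$ for every $r<\infty$, uniformly in the grid indices, and $o(a_n)$ is understood likewise. We use Burkholder's inequality in the form $\|\sum_iR_i\|_r^2\le C_r\sum_i\|R_i\|_r^2$ for martingale differences and $r\ge2$.

Let $h$ be the largest time spanned by at most $m$ consecutive steps. By \eqref{eq:grid},
\begin{equation}\label{eq:grid2}
t_{k+j}-t_k=\frac{j}{n\lambda(t_k)}+o(n^{-1/2})\quad\text{uniformly for }j\le C\sqrt n,\qquad h\le C\,\frac{m+\sqrt n}{n}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:local}]
If $\hat\xi_k$ has the law of $\xi_k$, then $(\hat\xi_k,Y_{k+1})$ has the law of $(\xi_k,X_{k+1})$, and hence $\hat\xi_{k+1}$ has the law of $\xi_{k+1}$. The first claim follows by induction. Since $b$ and $\sigma$ are bounded, it implies that $Y_{k+1}-Y_k=O(\sqrt{\Delta_k})$ and that the conditional mean of this increment given the past is bounded by $C\Delta_k$. Thus $\E|Y_l-Y_k|^4\le C(t_l-t_k)^2$. The interpolation inherits this bound, and Kolmogorov's criterion applies.
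\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Under (A1), the transition density of $Z$ is smooth, has two-sided Gaussian bounds, and its spatial derivatives have Gaussian upper bounds \cite{aronson,friedman}. So $p$ is smooth and positive for $t>0$. On every interval $[s,T]$ with $s>0$, the coefficients of $\LL^{(c)}$ are therefore continuous, elliptic and locally Lipschitz in space, uniformly in time. Consequently, the martingale problem on $[s,T]$ has at most one solution for each initial law.

By (A2) we have $|\II^{-1}|\le Ce^{C|z|}$. Since $\cosh y-1\ge y^2/2$, this gives $|\Theta_c|+|\nabla\Theta_c|\le Ce^{C|z|}$. Moreover, $Z_t$ has bounded exponential moments, and $\nabla\log p_t(Z_t)=O(t^{-1/2})$ by Lemma \ref{lem:density} below. Hence the coefficients of $\LL^{(c)}$ are integrable with respect to $p_t(z)\,\d z\,\d t$.

The density $p$ solves the Kolmogorov forward equation (KFE) of $\LL^{(c)}$, because $\int p\Div\psi\,\d z=0$ for compactly supported $\psi$. For $c=0$, here and below, $p$ is replaced by its $x$-marginal. We now use the superposition principle \cite[Theorem 2.5]{trevisan}. It states that a weakly continuous curve of probability measures $\mu_t$ which solves a KFE with $\mu_t\,\d t$-integrable Borel coefficients is the curve of marginals of a continuous solution of the martingale problem. This proves existence, and uniqueness follows by letting $s\downarrow0$. It also proves the following fact:
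\begin{equation}\label{eq:unique}
\text{a weakly continuous solution $0\le\mu_t\le p_t$ of the KFE on $[s,T]$ is determined by $\mu_s$.}
\end{equation}
Indeed, a cutoff argument shows that such a solution has constant mass, so it can be normalized.

For $c>0$, the quadratic variation satisfies $\d[X]_t/\d t=A(t,X_t,V_t)$. By (A2), $V$ is thus a Borel functional of $X$, the same one for all $c$. We have $\d[V]_t/\d t=a^{vv}+2\Theta_c$ with $\Theta_\infty\coloneqq0$, and this determines $c$. Finally, the identity $\d[X]_t/\d t=\bar A(t,X_t)$ at $t=T$ holds almost surely under $P^{(0)}$. It has probability zero for $c>0$, since $Z_T$ has a density and, for each $x$, at most one $v$ solves $A(T,x,v)=\bar A(T,x)$.
\end{proof}

\subsection{The Energy Bound}
Let $k(t)$ be the last index with $t_k\le t$. Fix times $0<s_1<\dots<s_j=s$ and continuous functions $\varphi_i\colon\R^d\to[0,1]$. Put $K\coloneqq k(s)$ and $F\coloneqq\prod_i\varphi_i(Y_{k(s_i)})$. For $l\ge K$, write $\E[F\mid\hat\xi_l]=\gamma_l(\hat\xi_l)$ with $0\le\gamma_l\le1$. We evaluate these functions on the \emph{data} and set
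\[
G_l\coloneqq\gamma_l(\xi_l),\qquad D_l\coloneqq G_l-G_{l+1},\qquad \mu^n_t(f)\coloneqq\E\big[G_{k(t)}f(Z_{k(t)})\big],\quad t\in[s,T].
\]

\begin{lemma}\label{lem:energy}
We have $\E[D_l\mid\xi_{l+1}]=0$ and $\sum_{l\ge K}\|D_l\|_2^2\le1$. Moreover, $D_l=0$ for $l<m$.
\end{lemma}

\begin{proof}
Given $\hat\xi_l$, the variable $Y_{l+1}$ is independent of $F$. Hence $\gamma_{l+1}(\hat\xi_{l+1})=\E[\gamma_l(\hat\xi_l)\mid\hat\xi_{l+1}]$. This identity involves only the law of $(\hat\xi_l,Y_{l+1})$, so Proposition \ref{prop:local} gives $G_{l+1}=\E[G_l\mid\xi_{l+1}]$. Therefore $\|D_l\|_2^2=\|G_l\|_2^2-\|G_{l+1}\|_2^2$, and the sum telescopes. For $l<m$, the memory $\xi_{l+1}$ contains $\xi_l$.
\end{proof}

From now on $N\coloneqq k(t)$, and sums over $l$ run from $K$ to $N-1$. For bounded functions $f_l$,
\begin{equation}\label{eq:tele}
\mu^n_t(f_N)-\mu^n_s(f_K)=\sum_l\E\big[G_l\big(f_{l+1}(Z_{l+1})-f_l(Z_l)\big)\big]-\sum_l\E\big[D_lf_{l+1}(Z_{l+1})\big].
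\end{equation}
If $f$ is smooth and bounded with bounded derivatives, It\^o's formula turns this into
\begin{equation}\label{eq:ito}
\mu^n_t(f)-\mu^n_s(f)=\int_s^t\mu^n_\tau(\LL_\tau f)\,\d\tau-\sum_l\E\big[D_lf(Z_{l+1})\big]+o(1),
\end{equation}
uniformly in $t$. Since $\mu^n_t$ is dominated by the law of $Z_{k(t)}$, these measures are tight. For the same reason, every weak limit point of $\mu^n_t(\d z)\,\d t$ has the form $\varrho\,p\,\d z\,\d t$ with $0\le\varrho\le1$.

\begin{lemma}\label{lem:criterion}
Each of the following conditions, if it holds for all $F$ as above, implies $\hat P_n\to P^{(c)}$.
\begin{itemize}
\item[\textup{a)}] $c\in(0,\infty]$ and, for all $f\in C_c^\infty(\R^{d+q})$ and uniformly in $t$,
\[
\sum_l\E\big[D_lf(Z_{l+1})\big]+\int_s^t\mu^n_\tau\big(\Div(\Theta_c\nabla_vf)\big)\,\d\tau\to0 .
\]
\item[\textup{b)}] $c=0$ and every limit density $\varrho(t,x,v)$ is independent of $v$.
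\end{itemize}
\end{lemma}

\begin{proof}
In case a), \eqref{eq:ito} shows that $\mu^n$ solves the KFE of $\LL^{(c)}$ up to a uniformly small error. By Arzel\`a--Ascoli and tightness, every subsequence has a further subsequence along which $\mu^n_t\to\mu_t$ for all $t$. The limit is a weakly continuous solution with $\mu_t\le p_t$.

Let $Z^c=(X^c,V^c)$ be the process of Proposition \ref{prop:limits}. We claim that
\[
\mu^n_t\to\E\Big[\prod_i\varphi_i(X^c_{s_i});\ Z^c_t\in\cdot\,\Big],\qquad t\in[s,T].
\]
The right side solves the same KFE, so by \eqref{eq:unique} it suffices to check $t=s$. For $j=1$ the limit at $t=s$ is $\varphi_1p_s$, as required. Adding a factor $\varphi_{j+1}$ at time $s_{j+1}$ multiplies $\mu^n_{s_{j+1}}$ by $\varphi_{j+1}(x)$. The claim follows by induction on $j$. The total mass of $\mu^n_s$ is $\E F$, so together with tightness the claim identifies the limit of $\hat P_n$.

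In case b), take $f=f(x)$ in $C_c^\infty(\R^d)$. Then $\E[D_lf(X_{l+1})]=0$ by Lemma \ref{lem:energy}. Since $\varrho$ does not depend on $v$, we have $\int\varrho\,p\,\LL_tf\,\d z=\int\varrho\,p\,\LL^{(0)}_tf\,\d z$. By \eqref{eq:ito}, the limit points of the $x$-marginals of $\mu^n$ solve the KFE of $\LL^{(0)}$. The same induction applies to these marginals.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:drift}}\label{app:main}

\subsection{Integration by Parts in the Hidden Path}
We start with a standard short-time estimate. The method of proof is that of Gobet \cite{gobet}.

\begin{lemma}\label{lem:density}
Let $g(z,\cdot)$ be the density of $U=(Z_{t+\Delta}-z)/\sqrt\Delta$ given $Z_t=z$, and let $g^0(z,\cdot)$ be the density of $\NN(0,a(t,z))$. Then $g$ is smooth and positive, and $g$ and its derivatives decay faster than every power of $|u|$, uniformly in $z$. Uniformly in $t$, $\Delta$ and $z$,
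\[
\nabla_{(z,u)}\log(g/g^0)(z,U)=O(\sqrt\Delta).
\]
Moreover, $\nabla\log p_t(Z_t)=O(t^{-1/2})$.
\end{lemma}

\begin{proof}
By scaling, $U$ is the value at time one of the solution of
\[
\d U_\alpha=\sqrt\Delta\,b(t+\alpha\Delta,z+\sqrt\Delta U_\alpha)\,\d\alpha+\sigma(t+\alpha\Delta,z+\sqrt\Delta U_\alpha)\,\d W_\alpha,\qquad U_0=0 .
\]
Put $U^0\coloneqq\sigma(t,z)W_1$. By the usual estimates for SDEs \cite[Chapter 2]{nualart}, $U-U^0$ and its $z$-derivatives are of order $\sqrt\Delta$ in every Malliavin--Sobolev norm. By ellipticity, the inverse of the Malliavin matrix $\mathcal M$ of $U$ has uniformly bounded moments. This gives smoothness and decay. Positivity follows from the Gaussian lower bound.

Let $\mathrm D$ be the Malliavin derivative, $\mathrm D^*$ its adjoint, and $w_i\coloneqq\sum_j(\mathcal M^{-1})_{ij}\mathrm DU^{(j)}$, where $U^{(j)}$ are the coordinates of $U$. Integration by parts on Wiener space gives
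\[
\partial_{u_i}\log g(z,U)=-\E[\mathrm D^*w_i\mid U],\qquad
\partial_{z_i}\log g(z,U)=\E\Big[\mathrm D^*\Big(\sum_jw_j\,\partial_{z_i}U^{(j)}\Big)\Bigm|U\Big].
\]
By continuity of $\mathrm D^*$, the two weights differ by $O(\sqrt\Delta)$ from the weights formed with $U^0$. The latter are functions of $W_1=\sigma^{-1}U^0$. They therefore equal the corresponding Gaussian scores at $U^0$, which differ by $O(\sqrt\Delta)$ from the Gaussian scores at $U$. Conditioning on $U$ proves the estimate. For the last claim, apply it on $[0,t]$ and use $\nabla\log p_t(Z_t)=t^{-1/2}\E[\nabla_u\log g(Z_0,U)\mid Z_t]$.
\end{proof}

Let $U_i\coloneqq(Z_{i+1}-Z_i)/\sqrt{\Delta_i}$, with conditional density $g_i(Z_i,\cdot)$. Define a $q\times q$ matrix $H(t,z,u)$, linear in $u$, and a linear map $B(t,z)\colon\R^{d\times d}\to\R^q$ by
\[
He\coloneqq(\partial_e\Lambda)u^x+\tfrac12(\partial_e\Gamma)\Gamma^{-1}(u^v-\Lambda u^x),\qquad
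e\cdot B[\Sigma]\coloneqq\tfrac12\tr\big(A^{-1}(\partial_eA)A^{-1}\Sigma\big).
\]
Note that $B[\partial_eA]=\II e$. Evaluating at $(t_i,Z_i,U_i)$, we set
\[
J_i\coloneqq I_q+\sqrt{\Delta_i}\,H,\qquad Q_i\coloneqq\nabla_{u^v}\log g_i,\qquad
e\cdot S_i\coloneqq\partial_e\log g_i+(He)\cdot Q_i+\dv_{u^v}(He).
\]
Both $\nabla_{u^v}g_i$ and $\partial_eg_i+\dv_{u^v}(g_iHe)$ integrate to zero in $u$. Hence $Q_i$ and $S_i$ are martingale differences for the filtration of $Z$.

The Gaussian density factorizes as $g^0=\NN(0,A)(u^x)\,\NN(\Lambda u^x,\Gamma)(u^v)$. With $y=\Gamma^{-1}(u^v-\Lambda u^x)$ we have $\nabla_{u^v}\log g^0=-y$ and
\[
\partial_e\log\NN(\Lambda u^x,\Gamma)(u^v)=y\cdot(\partial_e\Lambda)u^x+\tfrac12y\cdot(\partial_e\Gamma)y-\tfrac12\tr(\Gamma^{-1}\partial_e\Gamma)=(He)\cdot y-\dv_{u^v}(He).
\]
So the second factor does not contribute to $S_i$, and Lemma \ref{lem:density} yields
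\begin{equation}\label{eq:scores}
S_i=B_i\big[U_i^x(U_i^x)^\tT-A_i\big]+O(\sqrt{\Delta_i}),\qquad
Q_i=-\Gamma_i^{-1}(U_i^v-\Lambda_iU_i^x)+O(\sqrt{\Delta_i}).
\end{equation}
Given the past, $U_i$ and $U_i^x(U_i^x)^\tT-A_i$ have bounded moments, and their means are bounded by $C\sqrt{\Delta_i}$. For $J_{k,i}\coloneqq J_{i-1}\cdots J_k$, with $J_{k,k}\coloneqq I_q$, the inequalities of Burkholder and Gronwall therefore give
\begin{equation}\label{eq:flow}
J_{k,i}=I_q+O(\sqrt{t_i-t_k}).
\end{equation}

\begin{lemma}\label{lem:ibp}
Let $1\le k<l\le n$ and $\psi,\zeta_k,\dots,\zeta_{l-1}\in C_c^\infty(\R^{d+q};\R^q)$. Define $\Phi_k\coloneqq\psi(Z_k)$, $\Phi_{i+1}\coloneqq J_i\Phi_i+\Delta_i\zeta_i(Z_k)$ and
\[
\delta\coloneqq\Div\psi(t_k,Z_k)+\sum_{i=k}^{l-1}\big(\Phi_i\cdot S_i+\sqrt{\Delta_i}\,\zeta_i(Z_k)\cdot Q_i\big).
\]
Then $\E[\delta\mid X_k,\dots,X_l]=0$. If $\psi=0$, then also $\E[\delta\mid Z_0,\dots,Z_k,X_{k+1},\dots,X_l]=0$.
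\end{lemma}

\begin{proof}
The joint density $\pi$ of $(Z_k,\dots,Z_l)$ is proportional to $p_{t_k}(z_k)\prod_ig_i(z_i,u_i)$, where $u_i=(z_{i+1}-z_i)/\sqrt{\Delta_i}$. Regard $\Phi_i$ as a function of $z_k,\dots,z_i$. By the chain rule,
\[
\sum_{i=k}^l\Phi_i\cdot\nabla_{v_i}\log\pi=\psi\cdot\nabla_v\log p_{t_k}+\sum_{i=k}^{l-1}\Big(\Phi_i\cdot\nabla_v\log g_i+\big(H\Phi_i+\sqrt{\Delta_i}\,\zeta_i\big)\cdot Q_i\Big).
\]
Neither $\Phi_i$ nor $\zeta_i$ depends on $z_{i+1}$, so $\dv_{v_{i+1}}\Phi_{i+1}=\dv_{u^v}(H\Phi_i)$. Altogether,
\[
\pi\delta=\sum_{i=k}^l\dv_{v_i}(\pi\Phi_i).
\]
The fields $\Phi_i$ grow polynomially in the increments, while the $g_i$ decay rapidly. The integral over $v_k,\dots,v_l$ therefore vanishes. If $\psi=0$, the term $i=k$ is absent and we need not integrate over $v_k$. The Markov property then gives the second claim.
\end{proof}

\subsection{The Influence of the Oldest Observation}
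Fix $l\ge m$. Let $(Z'_i)_{l+1-m\le i\le l+1}$ be a copy of $(Z_i)_{l+1-m\le i\le l+1}$ that is conditionally independent of it given $\xi_{l+1}$. Both sequences have the same law and the same $x$-components. For a function $R$ of the first sequence, $R'$ denotes the same function of the copy. We write
\[
\vartheta_i\coloneqq V_i'-V_i,\qquad \eps\coloneqq m^{-1/2}+n^{-1/4}.
\]

\begin{lemma}\label{lem:influence}
For $l+1-m\le i\le l+1$ we have $A_i'-A_i=O(\eps)$, and under \textup{(A2)} also $\vartheta_i=O(\eps)$. Every function $R\in L^4$ of $Z_{l+1-m},\dots,Z_{l+1}$ satisfies
\[
|\E[D_lR]|\le\kappa_l\,\|D_l\|_2\,\|R'-R\|_4,\qquad
\kappa_l\coloneqq C\min\Big(1,\frac{\Delta_{l-m}}{t_{l-m}}\Big)^{1/2}+C\,\|A'_{l+1-m}-A_{l+1-m}\|_4 .
\]
Moreover, $\sum_{l\ge\max(m,K)}\kappa_l\|D_l\|_2\le C\sqrt n\,\eps$.
\end{lemma}

\begin{proof}
Choose $\min(m,\lfloor\sqrt n\rfloor)$ consecutive steps inside the window whose time span contains $t_i$. This span has length at most $Cn^{-1/2}$. By Burkholder's inequality, the average of $U^x(U^x)^\tT$ over these steps is $A_i+O(\eps)$. The average is the same for the copy, so $A_i'-A_i=O(\eps)$. Under (A2),
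\[
|\vartheta_i|\le Ce^{C|Z_i|}(1+|\vartheta_i|)\,|A_i'-A_i|,
\]
and H\"older's inequality gives $\vartheta_i=O(\eps)$.

Put $k\coloneqq l+1-m$, and let $\nu_z$ be the law of $X_{k-1}$ given $Z_k=z$. The variable $D_l$ is a function of $(X_{k-1},\xi_{l+1})$. By the Markov property, its first two conditional moments given $Z_k,\dots,Z_{l+1}$ are
\[
\bar D=\int D_l(y,\xi_{l+1})\,\nu_{Z_k}(\d y),\qquad \hat D^2=\int D_l(y,\xi_{l+1})^2\,\nu_{Z_k}(\d y).
\]
Let $\mathfrak h\coloneqq\|\sqrt{\nu_{Z_k}}-\sqrt{\nu_{Z_k'}}\|_{L^2}$ be the Hellinger distance. By Cauchy--Schwarz, $|\bar D'-\bar D|\le\mathfrak h\,(\hat D+\hat D')$. Since $\E[\bar D\mid\xi_{l+1}]=0$, we obtain
\[
|\E[D_lR]|=\tfrac12\big|\E[(\bar D'-\bar D)(R'-R)]\big|\le\|\mathfrak h\|_4\,\|D_l\|_2\,\|R'-R\|_4 .
\]

Always $\mathfrak h\le\sqrt2$. For $k\ge2$, write $\Delta=\Delta_{k-1}$. Given $Z_k=z$, the density of $U_{k-1}$ is proportional to
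\[
u\mapsto p_{t_{k-1}}(z-\sqrt\Delta u)\,g_{k-1}(z-\sqrt\Delta u,u).
\]
By Lemma \ref{lem:density}, its logarithmic gradient at $(Z_k,U_{k-1})$ equals $-a(t_k,Z_k)^{-1}U_{k-1}+O(\sqrt{\Delta/t_{k-1}})$. The squared Hellinger distance is bounded by the KL divergence, and the Gaussian logarithmic Sobolev inequality \cite{gross} states that
\[
\KL(f,\NN(0,a))\le\tfrac12|a|\int|\nabla\log f(u)+a^{-1}u|^2f(u)\,\d u .
\]
Hence the Hellinger distance between this conditional law and $\NN(0,a(t_k,Z_k))$ is $O(\sqrt{\Delta/t_{k-1}})$. The same holds for the copy. Now $X_{k-1}=X_k-\sqrt\Delta\,U^x_{k-1}$ with $X_k'=X_k$, and the Hellinger distance between $\NN(0,A_k)$ and $\NN(0,A_k')$ is at most $C|A_k'-A_k|$. The triangle inequality gives $\|\mathfrak h\|_4\le\kappa_l$.

Finally, $t_j\ge n^{-1/2}/C$ for $j\ge\sqrt n$, so $\sum_j\min(1,\Delta_j/t_j)\le C\sqrt n$. Thus $\sum_l\kappa_l^2\le Cn\eps^2$, and the last claim follows from Lemma \ref{lem:energy}.
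\end{proof}

\subsection{The Corrector and Short Memory}
Let $\psi(t,z)$ be a smooth $\R^q$-valued function that vanishes for $z$ outside a compact set. For $K\le l<N$ we define
\begin{equation}\label{eq:corrector}
R_l\coloneqq\sum_{\substack{\max(K,\,l+1-m)\le k\le i\le l\\ k+m<N}}\Delta_{k+m}\,\big(J_{k,i}\,\psi(t_k,Z_k)\big)\cdot S_i .
\end{equation}
This is a function of $Z_{l+1-m},\dots,Z_{l+1}$. It is a sum of at most $m$ martingale differences $S_i$ with predictable coefficients of order $O(h)$.

\begin{lemma}\label{lem:corrector}
If $h\to0$, then $\sum_l\E[D_lR_l]=\int_s^t\mu^n_\tau(\Div\psi)\,\d\tau+o(1)$, uniformly in $t$.
\end{lemma}

\begin{proof}
Fix $k$ with $K\le k<N-m$. For $k\le i<k+m$, the pair $(k,i)$ occurs in $R_l$ for $i\le l<k+m$. The corresponding $D_l$ sum to $G_i-G_{k+m}$. The term with $G_i$ has expectation zero, because $S_i$ is a martingale difference. By Lemma \ref{lem:ibp} on the indices $k,\dots,k+m$ with $\zeta_i=0$,
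\[
-\sum_{i=k}^{k+m-1}\E\big[G_{k+m}\big(J_{k,i}\psi(t_k,Z_k)\big)\cdot S_i\big]=\E\big[G_{k+m}\Div\psi(t_k,Z_k)\big].
\]
For times in $[s/2,T]$, the function $\Div\psi$ is bounded and Lipschitz. We may thus replace $(t_k,Z_k)$ by $(t_{k+m},Z_{k+m})$ at a cost of $C\sqrt h$. Multiplying by $\Delta_{k+m}$ and summing over $k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} i) and Theorem \ref{thm:drift}]
In both cases $h\to0$. For large $n$, all $l\ge K$ therefore satisfy $l\ge m$ and $t_{l-m}\ge s/2$.

If $m=o(\sqrt n)$, then $h=o(n^{-1/2})$ by \eqref{eq:grid2}, and $\eps\le2m^{-1/2}$ for large $n$. Burkholder's inequality gives $R_l=O(h\sqrt m)$. By Lemma \ref{lem:influence},
\[
\sum_l|\E[D_lR_l]|\le C\sqrt n\,\eps\,h\sqrt m\le Ch\sqrt n\to0 .
\]
If $A$ does not depend on $v$, then $B=0$. So $S_i=O(\sqrt{\Delta_i})$ by \eqref{eq:scores}, and $R_l=O(h^{3/2})$. Moreover $A_i'=A_i$, whence $\sum_l\kappa_l^2\le C/s$. The same sum is now at most $Ch^{3/2}\to0$.

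In both cases, Lemma \ref{lem:corrector} with $t=T$ shows that every limit density satisfies
\[
\int_s^T\!\!\int\varrho\,\dv_v(p\psi)\,\d z\,\d t=0\qquad\text{for all }\psi .
\]
Since $p$ is smooth and positive, $\nabla_v\varrho=0$ in the sense of distributions. Lemma \ref{lem:criterion} b) applies.
\end{proof}

\subsection{Critical and Long Memory}
Assume (A2). Let $M\le m$ be integers with $M/\sqrt n\to c\in(0,\infty)$. Then $\eps^2$, $M^{-1}$ and $n^{-1/2}$ are of the same order. Given $l\ge m$, we consider the last $M$ steps of the window, which start at $k\coloneqq l+1-M$. The copy is still taken given the whole memory $\xi_{l+1}$.

A \emph{profile} is a smooth $\R^q$-valued function of $(\alpha,t,z)$, $\alpha\in[0,1]$, that vanishes for $z$ outside a compact set. Profiles, $\Gamma$, $\II$, $\Omega$, $\nabla_vf$ and $\beta\coloneqq c^2/\lambda$ are evaluated at $(t_k,Z_k)$ unless indicated otherwise. Note that $\Omega^2=\beta\,\Gamma\II$.

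\begin{lemma}\label{lem:linear}
Let $\chi,\zeta$ be profiles with $\partial_\alpha\zeta=\Gamma\II\chi$. Write $\chi_i\coloneqq\chi((i-k)/M)$ and $\zeta_i\coloneqq\zeta((i-k)/M)$. Then
\[
\Xi\coloneqq\sum_{i=k}^{l}\big(M^{-1}\chi_i\cdot S_i+\sqrt{\Delta_i}\,\zeta_i\cdot Q_i\big)
\]
satisfies $\Xi'-\Xi=\Gamma^{-1}\zeta(0)\cdot\vartheta_k-\Gamma^{-1}\zeta(1)\cdot\vartheta_{l+1}+O(\eps^2)$.
\end{lemma}

\begin{proof}
For deterministic $z$, evaluate $\chi$, $\zeta$, $B$, $\Gamma$ and $\Lambda$ at $(t_k,z)$ and put
\[
\Psi(z)\coloneqq\frac1M\sum_{i=k}^l\chi_i\cdot B\big[U^x_i(U^x_i)^\tT-A_i\big]-\sum_{i=k}^l\zeta_i\cdot\Gamma^{-1}\big(V_{i+1}-V_i-\Lambda(X_{i+1}-X_i)\big).
\]
Here $A_i=A(t_i,Z_i)$ is not frozen.

First, $\Xi=\Psi(Z_k)+O(\eps^2)$. Indeed, $\sum_i\Delta_i\le C\eps^2$, so the remainders in \eqref{eq:scores} contribute $O(M^{-1}\sum_i\sqrt{\Delta_i}+\sum_i\Delta_i)=O(\eps^2)$. Freezing $B$, $\Gamma$ and $\Lambda$ changes the coefficients by predictable terms of order $O(\eps)$. These multiply $M^{-1}(U^x_i(U^x_i)^\tT-A_i)$ or $\sqrt{\Delta_i}U_i$. The conditional means of these factors sum in absolute value to $O(\eps^2)$. The centered parts contribute $O(\eps\cdot\eps)$ by Burkholder's inequality.

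The same estimate shows that $\Psi(z)$ and its first two derivatives are $O(\eps)$, uniformly in $z$. They vanish outside a fixed compact set. The Sobolev embedding $W^{1,r}\subset L^\infty$ for $r>d+q$ therefore gives $\sup_z|\nabla\Psi(z)|=O(\eps)$. All of this holds for the copy as well. Since $|Z_k'-Z_k|=|\vartheta_k|=O(\eps)$, we conclude that
\[
\Xi'-\Xi=\Psi'(Z_k)-\Psi(Z_k)+O(\eps^2).
\]
The observed increments cancel in this difference, which leaves
\[
\Psi'(Z_k)-\Psi(Z_k)=-\frac1M\sum_{i=k}^l\chi_i\cdot B[A_i'-A_i]-\sum_{i=k}^l\zeta_i\cdot\Gamma^{-1}(\vartheta_{i+1}-\vartheta_i).
\]
Both $\vartheta_i$ and $Z_i-Z_k$ are $O(\eps)$, so Taylor's formula gives $B[A_i'-A_i]=\II\vartheta_i+O(\eps^2)$. After summation by parts, the right side becomes
\[
\frac1M\sum_{i=k}^l\big(\Gamma^{-1}\partial_\alpha\zeta-\II\chi\big)\Big(\frac{i-k}M\Big)\cdot\vartheta_i+\Gamma^{-1}\zeta(0)\cdot\vartheta_k-\Gamma^{-1}\zeta(1)\cdot\vartheta_{l+1}+O(\eps^2).
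\]
The sum vanishes by assumption.
\end{proof}

For a profile $\zeta$, let $\delta_l$ be the variable of Lemma \ref{lem:ibp} on the indices $k,\dots,l+1$, with zero initial field and $\zeta_i=\zeta((i-k)/M)$. The second claim of that lemma gives
\begin{equation}\label{eq:orth}
\E[D_l\delta_l]=0 .
\end{equation}
By \eqref{eq:flow}, \eqref{eq:grid2} and summation by parts,
\[
\Phi_i=\sum_{j=k}^{i-1}\Delta_jJ_{j+1,i}\,\zeta_j=\frac\beta M\int_0^{(i-k)/M}\zeta\,\d\alpha+o(M^{-1}).
\]
The error terms are predictable, so Burkholder's inequality yields
\begin{equation}\label{eq:delta}
\delta_l=\sum_{i=k}^l\Big(\frac\beta M\int_0^{(i-k)/M}\zeta\,\d\alpha\cdot S_i+\sqrt{\Delta_i}\,\zeta_i\cdot Q_i\Big)+o(\eps).
\end{equation}
For $f\in C_c^\infty(\R^{d+q})$, Taylor's formula also gives
\begin{equation}\label{eq:taylor}
f(Z'_{l+1})-f(Z_{l+1})=\nabla_vf\cdot\vartheta_{l+1}+O(\eps^2).
\end{equation}

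\begin{proof}[Proof of Theorem \ref{thm:main} ii)]
Take $M=m$. Let $R_l$ be the corrector \eqref{eq:corrector} for $\psi\coloneqq\Theta_c\nabla_vf$, and choose
\[
\zeta(\alpha)\coloneqq(\cosh(\alpha\Omega)-I_q)\psi,\qquad \chi(\alpha)\coloneqq\beta\int_0^\alpha(\psi+\zeta).
\]
Then $\partial_\alpha\zeta=\Gamma\II\chi$ and $\zeta(0)=0$. By \eqref{eq:theta}, $\zeta(1)=\Gamma\nabla_vf$.

Let $K+m\le l<N-m$. By \eqref{eq:flow} and \eqref{eq:grid2}, the coefficient of $S_i$ in $R_l$ is
\[
\frac\beta M\,\frac{i-k}M\,\psi+o(M^{-1}).
\]
Together with \eqref{eq:delta}, this gives $R_l+\delta_l=\Xi+o(\eps)$. By Lemma \ref{lem:linear}, $\Xi'-\Xi=-\nabla_vf\cdot\vartheta_{l+1}+O(\eps^2)$, which cancels \eqref{eq:taylor}. So $f(Z_{l+1})+R_l+\delta_l$ differs from its copy by $o(\eps)$. From \eqref{eq:orth} and Lemma \ref{lem:influence} we obtain
\[
\sum_{K+m\le l<N-m}\big|\E\big[D_l\big(f(Z_{l+1})+R_l\big)\big]\big|\le C\sqrt n\,\eps\cdot o(\eps)=o(1).
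\]

At most $2m$ indices $l$ remain. For them, $R_l=O(h\sqrt m)=O(\eps)$, and \eqref{eq:taylor} is $O(\eps)$. The corresponding $\kappa_l^2$ sum to at most $C/s+Cm\eps^2\le C$. By Lemmas \ref{lem:energy} and \ref{lem:influence}, these indices contribute at most $C\eps$. Hence
\[
\sum_l\E\big[D_lf(Z_{l+1})\big]=-\sum_l\E[D_lR_l]+o(1),
\]
uniformly in $t$. By Lemma \ref{lem:corrector}, this is condition a) of Lemma \ref{lem:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} iii)]
Fix an auxiliary $c\in(0,\infty)$ and take $M=\lfloor c\sqrt n\rfloor$, so that $M\le m$ for large $n$. Choose
\[
\zeta(\alpha)\coloneqq\cosh(\alpha\Omega)(\cosh\Omega)^{-1}\Gamma\nabla_vf,\qquad \chi(\alpha)\coloneqq\beta\int_0^\alpha\zeta .
\]
Again $\partial_\alpha\zeta=\Gamma\II\chi$ and $\zeta(1)=\Gamma\nabla_vf$. On the support of $f$, the matrix $\II$ is uniformly positive definite. Hence $|\zeta(0)|\le Ce^{-c/C}$ with $C$ independent of $c$.

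By \eqref{eq:delta}, \eqref{eq:taylor} and Lemma \ref{lem:linear}, the variable $f(Z_{l+1})+\delta_l$ differs from its copy by $\Gamma^{-1}\zeta(0)\cdot\vartheta_k+o(\eps)$. Recall that $D_l=0$ for $l<m$, and note that the constants in Lemma \ref{lem:influence} do not depend on $c$. With \eqref{eq:orth} we get
\[
\limsup_{n\to\infty}\sum_{l=K}^{n-1}\big|\E\big[D_lf(Z_{l+1})\big]\big|\le Ce^{-c/C}.
\]
Letting $c\to\infty$ gives condition a) of Lemma \ref{lem:criterion} with $\Theta_\infty=0$.

All arguments above apply along subsequences. If $m/\sqrt n\not\to\infty$, a subsequence of $\hat P_n$ thus converges to some $P^{(c)}$ with $c<\infty$. This law differs from $P_X$ by Proposition \ref{prop:limits}, which proves the last assertion of the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:jump}}\label{app:jump}
Given the hidden path, the normalized increments $U_i\coloneqq(X_{i+1}-X_i)/\sqrt{T/n}$ are independent centered Gaussians. Their covariances are convex combinations of $\Sigma_0$ and $\Sigma_1$. Similarly, for $t>0$ the density $p_t(x,v)$ is a mixture of Gaussians with covariances of order $t$. It is therefore positive, continuous and smooth in $x$. Proposition \ref{prop:local}, Lemma \ref{lem:energy}, \eqref{eq:tele} and the arguments for $c=0$ in Appendix \ref{app:criterion} remain valid, with integrals over $v$ read as sums.

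The derivative of $[X]$ lies in $\{\Sigma_0,\Sigma_1\}$ under $P_X$, and strictly between these matrices under $P^{(0)}$. So the two laws are singular.

\begin{proof}[Proof of i)]
Choose $\epsilon>0$ such that $M\coloneqq\lceil(1+\epsilon)\log n/C_*\rceil\le m$ for large $n$. Let $l\ge m$, $k\coloneqq l+1-M$ and $\GG\coloneqq\sigma(X_k,\dots,X_{l+1})$. Let $V'$ be a conditionally independent copy, given $\GG$, of the hidden path on $[t_k,t_{l+1}]$.

The variable $D_l$ is measurable with respect to $\sigma(Z_0,\dots,Z_k)\vee\GG$, and $\E[D_l\mid\GG]=0$. For $|f|\le1$, the Markov property thus gives
\[
|\E[D_lf(Z_{l+1})]|\le2\,\|D_l\|_2\,\big\|\E[V_{l+1}\mid V_k,\GG]-\E[V_{l+1}\mid\GG]\big\|_2 .
\]
Since $V$ takes values in $\{0,1\}$, the square of the last norm is at most $\E|\Cov(V_k,V_{l+1}\mid\GG)|$. This in turn is at most
\[
\omega\coloneqq\PP(V_k\ne V'_k,\ V_{l+1}\ne V'_{l+1}).
\]

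We show that $\omega=o(1/n)$ uniformly in $l$. For sets $E,E'$ of hidden paths and any $\sigma$-field $\GG_0\subset\GG$, Jensen's inequality gives
\begin{equation}\label{eq:overlap}
\PP(V\in E,V'\in E')=\E\big[\PP(E\mid\GG)\PP(E'\mid\GG)\big]\le\E\min\big(\PP(E\mid\GG_0),\PP(E'\mid\GG_0)\big).
\end{equation}
Paths with two or more jumps have probability at most $CM^2/n^2$. Apart from these, two paths that differ at both ends are either both constant, or they both jump once in opposite directions. By \eqref{eq:overlap}, constant paths contribute at most
\[
2\int\min(\phi_0^{\otimes M},\phi_1^{\otimes M})\le2e^{-MC_*}\le2n^{-1-\epsilon}.
\]

For single jumps, put $L\coloneqq\lceil\sqrt M\rceil$. Fix the directions and the two steps in which the jumps occur. Given $X_k$, each of the two events has probability at most $C/n$. Suppose that they force opposite values on at least $L$ whole steps. Apply \eqref{eq:overlap} with $\GG_0$ generated by $X_k$ and these $L$ increments, and bound the minimum by the geometric mean. The contribution is at most $Cn^{-1}(\int\sqrt{\phi_0\phi_1})^L$. The sum over the at most $2M^2$ choices is $o(1/n)$.

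In the remaining case, one path has its only jump in the first $L$ steps and the other in the last $L$ steps. Call these sets $E_1$ and $E_2$. Comparing each path in $E_2$ with the constant path that has the same initial value gives
\[
\PP(E_2\mid\GG)\le\frac{CL}n\exp\Big(C\sum_{i=l+1-L}^{l}(1+|U_i|^2)\Big).
\]
Given the hidden path, a Chernoff bound shows that the exponential exceeds $\sqrt n$ with probability at most $e^{CL}n^{-1/C}$. Since $L=o(\log n)$ and $\PP(E_1)\le CL/n$, we get $\E[1_{E_1}\PP(E_2\mid\GG)]=o(1/n)$. This proves $\omega=o(1/n)$.

Now let $|\varphi|\le1$ be continuous, and use \eqref{eq:tele} with $f_l(z)=\E[\varphi(Z_N)\mid Z_l=z]$. The first sum vanishes. The second is $o(1)$ by the bound on $\omega$ and Lemma \ref{lem:energy}. Moreover, $f_K$ converges locally uniformly to the continuous function $\E[\varphi(Z_t)\mid Z_s=\cdot\,]$. So the limit of $\mu^n_t$ is obtained from the limit of $\mu^n_s$ by the transition kernel of $Z$. The induction in the proof of Lemma \ref{lem:criterion} gives $\hat P_n\to P_X$.
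\end{proof}

\begin{proof}[Proof of ii)]
We connect typical windows of the two regimes by an auxiliary path, as in the canonical path method for Poincar\'e inequalities \cite{diaconis}. Choose $\epsilon>0$ with $mC_*\le(1-2\epsilon)\log n$ for large $n$. Let $\phi_*$ be the Gaussian density proportional to $\phi_0^{1-\alpha}\phi_1^\alpha$ for the minimizing $\alpha$. The first-order condition gives $\KL(\phi_*,\phi_0)=\KL(\phi_*,\phi_1)=C_*$.

Let $0\le\psi\in C_c((s,T)\times\R^d)$. For each $k$ with $\psi(t_k,\cdot)\neq0$, define a finite measure $\PP_k^*$ for $(X_k,\dots,X_{k+3m})$ as follows. The point $X_k$ has density $\psi(t_k,\cdot)$. The normalized increments are independent of it and of each other. The first $m$ have density $\phi_0$, the next $m$ have density $\phi_*$, and the last $m$ have density $\phi_1$. We regard $G_l$ and $D_l$ as functions of the observed path.

Under the data law, $V$ is constant on a given window with conditional probability $1-O(m/n)$, and $X$ moves by $o(1)$. Under $\PP^*_k$, the density of $X_{k+2m}$ differs from $\psi(t_k,\cdot)$ by $o(1)$ in $L^1$. With $\psi_j\coloneqq1_{\{v=j\}}\psi/p$, it follows that, uniformly in $k$,
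\begin{equation}\label{eq:ends}
\mu^n_{t_{k+m}}(\psi_0)-\mu^n_{t_{k+3m}}(\psi_1)=\E_k^*[G_{k+m}-G_{k+3m}]+o(1)=\sum_{l=k+m}^{k+3m-1}\E^*_k[D_l]+o(1).
\end{equation}

Each $D_l$ depends on $X_{l-m}$ and on $m+1$ consecutive increments. Under $\PP_k^*$, these have density $\phi_*$ or $\phi_v$ for a single $v\in\{0,1\}$. Under the data law, the joint density is at least $\frac12p_{t_{l-m}}(x,v)\prod_i\phi_v(u_i)$ for large $n$. As long as $X_{l-m}$ lies in a fixed compact neighborhood of the spatial support of $\psi$, the density of $\PP^*_k$ with respect to the data law is thus at most $Ce^{\mathcal S}$. Here $\mathcal S$ is the sum of $\log(\phi_*/\phi_v)(U_i)$ over the steps of type $\phi_*$.

The sum $\mathcal S$ has at most $m$ independent terms, each with mean $C_*$ and finite moments. By Markov's inequality with fourth moments, $\PP^*_k(\mathcal S>(1-\epsilon)\log n)\le C/\log^2n$. The event that $X_{l-m}$ leaves the neighborhood has measure at most $Cm/n$. Since $|D_l|\le1$, Cauchy--Schwarz gives
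\[
|\E^*_k[D_l]|\le\frac C{\log^2n}+Cn^{(1-\epsilon)/2}\|D_l\|_2 .
\]

Multiply \eqref{eq:ends} by $T/n$ and sum over $k$. Every $l$ occurs at most $2m$ times, and $\sum_l\|D_l\|_2\le\sqrt n$ by Lemma \ref{lem:energy}. The right side is therefore bounded by $Cm/\log^2n+Cmn^{-\epsilon/2}+o(1)$, which tends to zero. Hence every limit density satisfies
\[
\int_s^T\!\!\int\psi(t,x)\big(\varrho(t,x,0)-\varrho(t,x,1)\big)\,\d x\,\d t=0 .
\]
Since $\psi$ was arbitrary, Lemma \ref{lem:criterion} b) applies.
\end{proof}

\section{Proof of Theorem \ref{thm:trained}}\label{app:trained}
By the chain rule for the KL divergence and Proposition \ref{prop:local},
\[
\KL(\hat P_n,\tilde P_n)=\sum_{k=0}^{n-1}\E\big[\KL\big(\KK_k(\cdot,\hat\xi_k),\tilde\KK_k(\cdot,\hat\xi_k)\big)\big]=\mathcal E_n .
\]
Part i) follows from Pinsker's inequality and Theorem \ref{thm:main}. For ii), we use that the KL divergence is jointly lower semicontinuous under weak convergence. This gives $\liminf\mathcal E_n\ge\KL(P^{(c)},P_X)$. The right side is infinite, because the two laws are singular by Proposition \ref{prop:limits}. \qed

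\end{document}
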